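\documentclass{llncs}
\usepackage{amssymb,amsmath,url}

\newcommand{\PIL}{\textsf{PIL}}
\newcommand{\APIL}{\textsf{APIL}}
\newcommand{\SAPIL}{\mathbb{SAPIL}}
\newcommand{\Kv}{\mathit{Kv}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Op}{\mathbb{O}}
\newcommand{\An}{\mathbb{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\ax}[1]{\texttt{#1}}

\begin{document}

\title{Arbitrary Public Inspection Is Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study what can be learned by inspecting values. To the public inspection
logic of van Eijck, Gattinger and Wang we add ``knowing that'' and a modality
that quantifies over all finite sequences of inspections, drawn from an
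infinite decidable set of constants. The analogous multi-agent logic of
arbitrary public announcements is undecidable. We show that arbitrary public
inspection is decidable for any number of agents and constants, and we give a
finitary, sound and weakly complete axiomatization. The language has
propositional letters and distributed knowledge, but no common knowledge,
equality or announcements of formulas. Satisfiability is not primitive
recursive, already for formulas with one agent and two constants. It becomes
undecidable if we add a modality for a single arbitrary inspection.
\end{abstract}

\section{Introduction}

Public Inspection Logic (\PIL) \cite{EGW} describes how agents come to know
values. The formula $\Kv(c)$ says that the value of $c$ is known, and
$[c]\varphi$ says that $\varphi$ holds after this value has been revealed.
Each formula speaks about inspections that it names. Many questions about
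values concern inspections that nobody has named in advance. Can a password be
found out at all? Can one agent learn it while another stays ignorant? Will a
confidential entry remain unknown, whatever else is disclosed?

\begin{example}
An analyst knows that a person is one of the four patients in
Table~\ref{tab:patients}. Postcode and year of birth may be disclosed, but the
diagnosis $d$ may not. In row 1 the analyst can come to know $d$, by inspecting
both open columns. In row 3 no such inspections reveal $d$. With $\Box$ for
``after any sequence of inspections of open constants'' and $\Diamond$ for its
dual, these facts are written $\Diamond\Kv(d)$ and $\Box\lnot\Kv(d)$. To reason
about tables with unknown further columns, we need to know which such formulas
are valid.
\end{example}

\begin{table}
\centering
\begin{tabular}{llll}
Patient\quad & Postcode\quad & Year\quad & Diagnosis\\ \hline
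1 & A & 1970 & flu\\
2 & A & 1985 & asthma\\
3 & B & 1970 & flu\\
4 & B & 1970 & asthma
\end{tabular}
\caption{A Medical Register}\label{tab:patients}
\end{table}

For ``announcing that'', the corresponding quantifier gives Arbitrary Public
Announcement Logic (APAL) \cite{APAL}, which is undecidable with two or more
agents \cite{FD,ADF}. We show that ``announcing what'' behaves differently. Our
logic \APIL\ extends the language $\PIL+K$ proposed in \cite{EGW} with
propositional letters, distributed knowledge and $\Box$. The quantifier ranges
over the finite subsets of a fixed infinite decidable set of constants. We
prove the following.
\begin{itemize}
\item \APIL\ has a finitary, sound and weakly complete proof system
  (Theorem~\ref{thm:complete}).
\item \APIL\ is decidable, with no bound on the number of agents, the number of
  constants or the nesting of operators (Theorem~\ref{thm:decidable}). This is
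  the main result.
\item No primitive recursive decision procedure exists, even for formulas with
  one agent and two constants (Theorem~\ref{thm:hard}).
\item Adding a modality for ``after any \emph{one} inspection'' makes the logic
  undecidable, even with one agent (Theorem~\ref{thm:undecidable}).
\end{itemize}

The logic lacks the finite model property, so decidability cannot come from
small models. We look instead at the possible histories of a single world, and
show that finitely many finite patterns cover all histories that a model
construction needs.

\section{Existing Work}

The operator $\Kv$ goes back to Plaza \cite{Plaza} and was axiomatized together
with announcements by Wang and Fan \cite{WF}. Public inspection was introduced
in \cite{EGW} and studied in a richer language by Baltag \cite{Baltag}. Baltag
and van Benthem \cite{LFD} proved the decidability of a closely related static
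logic of functional dependence, which becomes undecidable when equality is added
\cite{GP}. Baltag and Smets \cite{BS} treat group knowledge of values under data
exchange. To our knowledge, none of these logics quantifies over inspections.

Quantifiers over other updates are well studied, see Table~\ref{tab:comparison}.
Quantifying over announcements of epistemic formulas gives undecidability, also
when the announcements are made by groups or coalitions \cite{ADF}. A quantifier
over all action models can be eliminated \cite{Hales}. For announcements of
Boolean formulas, van Ditmarsch and French \cite{BAPAL} give a finitary
axiomatization. Our rule with a fresh constant is modelled on their rule with a
fresh letter.

\begin{table}
\centering
\begin{tabular}{lll}
Quantifier ranges over & Satisfiability & \\ \hline
announcements of epistemic formulas\quad & undecidable & \cite{FD}\\
group or coalition announcements & undecidable & \cite{ADF}\\
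action models & decidable, by elimination & \cite{Hales}\\
finite sequences of inspections & decidable, not primitive recursive\quad & this paper
\end{tabular}
\caption{Quantified Updates with Several Agents}\label{tab:comparison}
\end{table}

The closest relative of $\Box$ is the effort modality of subset space logic
\cite{DMP}. Any two inspections can be combined, which corresponds to the
directed spaces axiomatized by Weiss and Parikh \cite{WP}. That logic has one
agent, and neither values nor named updates. Directedness is the main obstacle
in our decidability proof, and named inspections drive our lower bound.

We borrow several techniques. Models are built by unravelling types, as in
\cite{LFD}. The pairing of Kruskal's theorem for decidability with lossy
channels for hardness is due to Gabelaia, Kurucz, Wolter and Zakharyaschev
\cite{GKWZ}, who applied it to products with expanding domains. Finite
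descriptions of downward closed sets are a standard tool for well-structured
transition systems \cite{FG}. Lemma~\ref{lem:duality} adapts the idea of tree
duality from constraint satisfaction \cite{FV}.

\section{Arbitrary PIL}

Fix countable sets of propositional letters, of agents $I$ and of constants
$\C$. Fix also an infinite decidable set $\Op\subseteq\C$ of \emph{open}
constants, which are those that the quantifier may inspect. The case $\Op=\C$
is allowed.

\begin{definition}[Syntax]
Let $p$ range over letters, $c$ over $\C$ and $G$ over finite subsets of $I$.
The language of \APIL\ is given by
\[ \varphi::=\top\mid p\mid\lnot\varphi\mid\varphi\land\varphi\mid K_G\varphi
   \mid\Kv_G(c)\mid[c]\varphi\mid\Box\varphi . \]
\end{definition}

The operators $K_G$ and $\Kv_G$ express distributed knowledge. Singleton groups
give individual knowledge, and $K_\varnothing$ ranges over all remaining worlds.
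We write $\hK_G$ and $\Diamond$ for the duals of $K_G$ and $\Box$. For a finite
set $X=\{c_1,\dots,c_n\}$ we put $[X]\varphi:=[c_1]\dots[c_n]\varphi$ and
$\Kv_G(X):=\bigwedge_k\Kv_G(c_k)$.

\begin{definition}[Models and Semantics]
A model $\M$ has a non-empty set of worlds, an equivalence relation $\sim_i$ for
each agent, a value $V(s,c)$ for each world and constant, and a set of true
letters at each world. For $B\subseteq I\cup\C$ we write $s\equiv_B t$ if
$s\sim_i t$ for all agents $i\in B$ and $V(s,c)=V(t,c)$ for all constants
$c\in B$. Formulas are evaluated at a world $s$ and a finite set $X$ of
constants inspected so far. Letters and Boolean connectives are as usual, and
\[ \begin{array}{lll}\hline
s,X\vDash K_G\varphi &\Leftrightarrow& t,X\vDash\varphi\text{ for all }t\equiv_{G\cup X}s\\
s,X\vDash \Kv_G(c) &\Leftrightarrow& V(t,c)=V(s,c)\text{ for all }t\equiv_{G\cup X}s\\
s,X\vDash [c]\varphi &\Leftrightarrow& s,X\cup\{c\}\vDash\varphi\\
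s,X\vDash \Box\varphi &\Leftrightarrow& s,X\cup Y\vDash\varphi\text{ for all finite }Y\subseteq\Op\\ \hline
\end{array} \]
We write $\M,s\vDash\varphi$ if $s,\varnothing\vDash\varphi$. Validity and
satisfiability refer to this relation.
\end{definition}

An easy induction shows that $s,X\vDash\varphi$ iff $\varphi$ holds at $s$ in
the restriction of $\M$ to $\{t\mid t\equiv_X s\}$. So $[c]$ is the public
inspection of \cite{EGW}, and a valid formula holds at every pair $s,X$.

All models that we construct are \emph{tree models}. Take an undirected tree
whose edges are labelled with subsets of $I\cup\C$. Let $s\sim_i t$ if every
edge on the path from $s$ to $t$ contains $i$. Let $V(s,c)$ be the set of nodes
reachable from $s$ along edges that contain $c$. Then $s\equiv_B t$ iff the
label of every edge on the path includes $B$.

\begin{definition}
The proof system $\SAPIL$ has the following axiom schemata.
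\begin{center}
\begin{tabular}{ll}
\ax{TAUT} & propositional tautologies\\
\ax{DIST} & $[c](\varphi\to\psi)\to([c]\varphi\to[c]\psi)$\\
\ax{DET} & $[c]\lnot\varphi\leftrightarrow\lnot[c]\varphi$\\
\ax{SET} & $[c][d]\varphi\leftrightarrow[d][c]\varphi$ and $[c][c]\varphi\leftrightarrow[c]\varphi$\\
\ax{ATOM} & $[c]p\leftrightarrow p$\\
\ax{LEARN} & $[c]\Kv_G(c)$\\
\ax{NF} & $\Kv_G(c)\to[d]\Kv_G(c)$\\
\ax{TRANS}\quad & $\Kv_G(c)\land[c]\Kv_G(d)\to\Kv_G(d)$\\
\ax{S5} & the S5 axioms for each $K_G$, and $\Kv_G(c)\to K_G\Kv_G(c)$\\
\ax{MON} & $K_H\varphi\to K_G\varphi$ and $\Kv_H(c)\to\Kv_G(c)$, for $H\subseteq G$\\
\ax{GLUE} & $K_G\big(\bigwedge_k[X_k]\varphi_k\to[X]\psi\big)\land
            \bigwedge_k\big([X_k]K_G\varphi_k\land[X]\Kv_G(X_k)\big)\to[X]K_G\psi$\\
\ax{BOX} & $\Box\varphi\to\varphi$, and $\Box\varphi\to[c]\Box\varphi$ for $c\in\Op$
\end{tabular}
\end{center}
In \ax{GLUE} the index $k$ ranges over any finite set. The rules are modus
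ponens, necessitation for $[c]$ and for $K_G$, and
\[ \ax{FRESH}\quad\frac{\chi\to[X][e]\varphi}{\chi\to[X]\Box\varphi}\qquad
   \text{where $e\in\Op$ does not occur in $\chi$, $X$ or $\varphi$.} \]
\end{definition}

Intuitively, \ax{GLUE} lets a group combine what it would know after several
inspections that $X$ settles. The rule \ax{FRESH} says that an unmentioned
constant can stand for any finite set of constants. By \ax{DIST}, \ax{DET} and
\ax{SET}, the prefix $[X]$ provably commutes with the Boolean connectives and
does not depend on the enumeration of $X$, and $[X][Y]\varphi$ is equivalent to
$[X\cup Y]\varphi$. We use this without further mention.

\begin{lemma}[Soundness]
Every theorem of $\SAPIL$ is valid.
\end{lemma}

\begin{proof}
Only \ax{GLUE} and \ax{FRESH} need an argument. Suppose that the antecedent of
\ax{GLUE} holds at $s$, and let $t\equiv_{G\cup X}s$. By $[X]\Kv_G(X_k)$ we have
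$t\equiv_{G\cup X_k}s$, so $t$ satisfies $[X_k]\varphi_k$ for each $k$. Hence
$t$ satisfies $[X]\psi$, as required.

For \ax{FRESH}, let $\M,s\vDash\chi\land\lnot[X][Y]\varphi$ with
$Y\subseteq\Op$ finite. Let $N$ be the set of constants in $\chi$, $X$ and
$\varphi$. Choose a bijection $\beta$ from $\Op\setminus(N\cup\{e\})$ to
$\Op\setminus N$. Define $\M'$ by giving $e$ the tuple of values of $Y$, and
giving each $a$ in the domain of $\beta$ the value of $\beta(a)$. For a finite
set $Z$, let $Z^*$ result from replacing $e$ by the members of $Y$ and each such
$a$ by $\beta(a)$. Then $\equiv_Z$ in $\M'$ is $\equiv_{Z^*}$ in $\M$. The map
$*$ preserves unions, fixes the subsets of $N$, and sends the finite subsets of
$\Op$ onto the finite subsets of $\Op$. By induction, a formula with constants
in $N$ holds at $t,Z$ in $\M'$ iff it holds at $t,Z^*$ in $\M$. So
$\M',s\vDash\chi\land\lnot[X][e]\varphi$. \qed
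\end{proof}

\section{Completeness}

In this section and the next we fix a formula $\varphi$. Let $N$ and $J$ be the
sets of constants and agents that occur in it. Let $\An:=\Op\setminus N$ be the
set of \emph{anonymous} constants, and $\Fin$ the set of finite subsets of
$\An$. Only inspections $A\cup Y$ with $A\subseteq N$ and $Y\in\Fin$ matter for
$\varphi$. We think of $Y$ as a point in time, and record all choices of $A$ in
a single type.

\begin{definition}[Types]
A \emph{type} is a set $\tau$ of pairs $(A,\psi)$, with $A\subseteq N$ and
$\psi$ a subformula of $\varphi$, that satisfies the following conditions
whenever the formulas shown are subformulas of $\varphi$.
\begin{itemize}
\item For each $A$, the set $\{\psi\mid(A,\psi)\in\tau\}$ respects $\top$,
  $\lnot$ and $\land$.
\item $(A,p)\in\tau$ iff $(\varnothing,p)\in\tau$.
\item $(A,[c]\psi)\in\tau$ iff $(A\cup\{c\},\psi)\in\tau$.
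\item If $(A,K_G\psi)\in\tau$, then $(A,\psi)\in\tau$.
\item If $(A,\Box\psi)\in\tau$, then $(A\cup A',\psi)\in\tau$ for all
  $A'\subseteq N\cap\Op$.
\end{itemize}
We write $\tau\trianglelefteq\tau'$ if both types contain the same pairs
$(A,p)$, and each pair $(A,\Box\psi)$ of $\tau$ is in $\tau'$. For
$B\subseteq J\cup N$ we write $\tau\approx_B\tau'$ if, whenever
$G\cup A\subseteq B$, the two types contain the same pairs $(A,K_G\psi)$ and
$(A,\Kv_G(c))$, and $(A,\Kv_G(c))\in\tau$ implies $c\in B$.
\end{definition}

A \emph{homomorphism} of labelled preorders is a map that preserves order and
labels. It need not be injective. If one exists, we say that $D$ \emph{maps to}
$E$ and write $D\to E$. We put $\dn x:=\{y\mid y\le x\}$.

\begin{definition}[Diagrams and Challenges]
A \emph{diagram} is a finite non-empty preorder $D$ with a labelling $\lambda$
by types such that $x\le y$ implies $\lambda(x)\trianglelefteq\lambda(y)$. It is
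\emph{initial} if it has one point, whose label contains
$(\varnothing,\varphi)$. There are three kinds of \emph{challenges} on $D$. An
\emph{answer} to a challenge is always a diagram.
\begin{enumerate}
\item An \emph{inspection challenge} is a point $x$ and a pair
  $(A,\Box\psi)\notin\lambda(x)$. An answer extends $D$ by a point $x^+$ that is
  strictly above $\dn x$ and incomparable with all other points, such that
  $(A\cup A',\psi)\notin\lambda(x^+)$ for some $A'\subseteq N\cap\Op$.
\item An answer to the \emph{join challenge} extends $D$ by a point that is
  strictly above all points of $D$.
\item A \emph{knowledge challenge} is a point $x$ and a pair
  $(A,\chi)\notin\lambda(x)$, where $\chi$ is $K_G\psi$ or $\Kv_G(c)$. An answer
  consists of $\dn x$ and a point $x^+$ strictly above it, with a new labelling
  $\lambda'$. There must be a set $B$ with $G\cup A\subseteq B\subseteq J\cup N$
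  such that
  \[ \lambda(y)\approx_B\lambda'(y)\text{ for all }y\le x,\qquad
     \lambda(x)\approx_B\lambda'(x^+), \]
  and $(A,\psi)\notin\lambda'(x^+)$ or $c\notin B$, according to the form of
  $\chi$.
\end{enumerate}
A family $\F$ of diagrams is \emph{closed} if every challenge on a member of
$\F$ has an answer that maps to a member of $\F$. It is a \emph{certificate} if,
in addition, some initial diagram maps to a member of $\F$.
\end{definition}

A diagram describes one world at several times. A knowledge challenge asks for a
second world that is indistinguishable from it at time $x$. The two worlds are
then indistinguishable at all earlier times, so the answer must label all of
$\dn x$.

\begin{lemma}[Model Existence]\label{lem:existence}
If $\varphi$ has a certificate, finite or infinite, then $\varphi$ is
satisfiable.
\end{lemma}

\begin{proof}
Call a diagram \emph{good} if it maps to a member of the certificate. Every
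challenge on a good diagram $E$ has a good answer. Indeed, let $f$ map $E$ to a
member $D$. A challenge at $x$ in $E$ is also a challenge at $f(x)$ in $D$. Take
a good answer there, and pull its labels back along $f$, with the new point sent
to the new point. The join challenge is treated in the same way.

A \emph{run} is a map $\rho$ from $\Fin$ to types such that
\begin{itemize}
\item[(a)] for each $Y\in\Fin$, the poset $(\Pow(Y),\subseteq)$ labelled by
  $\rho$ is a good diagram, and
\item[(b)] if $(A,\Box\psi)\notin\rho(Y)$, then $(A\cup A',\psi)\notin\rho(Y')$
  for some $Y'\supseteq Y$ and $A'\subseteq N\cap\Op$.
\end{itemize}
We claim that every good diagram on a poset $\Pow(Y)$ extends to a run. Take an
inspection challenge at $Z\subseteq Y$ and a constant $e\in\An\setminus Y$.
Answer the challenge with a point $x'$, and then the join challenge with a point
$x''$, keeping the diagram good. Map $\Pow(Y\cup\{e\})$ into the result by fixing
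$\Pow(Y)$ and sending $Z'\cup\{e\}$, for $Z'\subseteq Y$, to $x'$ if
$Z'\subseteq Z$ and to $x''$ otherwise. This map is monotone. Pulling back the
labels gives a good diagram on $\Pow(Y\cup\{e\})$ that extends the given one and
meets the challenge at $Z\cup\{e\}$. If no challenge is waiting, we use the join
alone. Repeating this so that every challenge and every constant of $\An$ gets
its turn proves the claim.

We now build a tree whose nodes $s$ carry runs $\rho_s$. The run at the root
extends a good initial diagram on $\Pow(\varnothing)$. For each node $s$, each
$Y\in\Fin$ and each knowledge challenge at the top point $Y$ of
$(\Pow(Y),\rho_s)$, choose a good answer and its set $B$. Delete the point $Y$
from the answer and rename $Y^+$ as $Y$. This is a good diagram on $\Pow(Y)$.
Extend it to a run $\rho_t$, and attach $t$ to $s$ by an edge labelled
$B\cup Y$. Then $\rho_s(Z)\approx_B\rho_t(Z)$ for all $Z\subseteq Y$. Let $p$ be
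true at $s$ iff $(\varnothing,p)\in\rho_s(\varnothing)$.

In the resulting tree model we show, by induction on subformulas $\psi$, that
\[ s,A\cup Y\vDash\psi\iff(A,\psi)\in\rho_s(Y). \]
Letters, Boolean connectives and $[c]$ are immediate. The case of $\Box$ follows
from (b), from monotonicity with respect to $\trianglelefteq$, and from the last
condition on types.

Suppose that $(A,K_G\psi)\in\rho_s(Y)$ and $t\equiv_{G\cup A\cup Y}s$. Every edge
on the path from $s$ to $t$ has a label $B\cup Y'$ with $G\cup A\subseteq B$ and
$Y\subseteq Y'$. So the types of its endpoints at $Y$ are related by
$\approx_B$. Hence $(A,K_G\psi)\in\rho_t(Y)$, and so $(A,\psi)\in\rho_t(Y)$. In
the same way a pair $(A,\Kv_G(c))$ is passed along the path. It forces $c$ into
the label of every edge, so $V(t,c)=V(s,c)$. Conversely, if such a pair is
missing from $\rho_s(Y)$, then the child attached for this challenge refutes the
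formula. Thus $\varphi$ holds at the root. \qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
A formula is valid iff it is provable in $\SAPIL$.
\end{theorem}

\begin{proof}
Let $\varphi$ be consistent. By Lemma~\ref{lem:existence} it suffices to find a
certificate. For a maximally consistent set $\Gamma$ and $Y\in\Fin$, let
$\tp(\Gamma,Y)$ consist of the pairs $(A,\psi)$ with $[A\cup Y]\psi\in\Gamma$.
This is a type, and $Y\subseteq Y'$ implies
$\tp(\Gamma,Y)\trianglelefteq\tp(\Gamma,Y')$ by \ax{ATOM} and \ax{BOX}. Let $\F$
contain each diagram $D$ for which there are a set $\Gamma$ and a monotone
$h:D\to\Fin$ with $\lambda(x)=\tp(\Gamma,h(x))$ for all $x$. It contains an
initial diagram. We answer every challenge on such a $D$ within $\F$.

For the join challenge, send the new point to the union of all $h(x)$.

For an inspection challenge $x,(A,\Box\psi)$, let $\chi\in\Gamma$ be the
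conjunction of all formulas $[A'\cup h(y)]\psi'$ or their negations that record
the labels of $D$. Then $\chi\land\lnot[A\cup h(x)]\Box\psi$ is consistent. By
\ax{FRESH}, so is $\chi\land\lnot[A\cup h(x)][e]\psi$ for a fresh $e\in\An$.
Extend this formula to a maximally consistent set, and put
$h(x^+):=h(x)\cup\{e\}$.

For a knowledge challenge $x,(A,K_G\psi)$, put $X:=A\cup h(x)$ and
\[ B:=G\cup\{c\in N\mid[X]\Kv_G(c)\in\Gamma\}. \]
By \ax{LEARN} we have $A\subseteq B$. Let $\Theta$ be the set of all formulas
$[A'\cup Z]\alpha$ in $\Gamma$ where $A'\subseteq B\cap N$, $Z\subseteq h(x)$, and
$\alpha$ is a subformula $K_H\psi'$ or $\Kv_H(c')$ of $\varphi$ with
$H\subseteq G$, or the negation of one. By \ax{S5} and \ax{MON}, each such
$\alpha$ provably implies $K_G\alpha$. So $\Gamma$ contains
$[A'\cup Z]K_G\alpha$, and it also contains $[X]\Kv_G(A'\cup Z)$. If
$\Theta\cup\{\lnot[X]\psi\}$ were inconsistent, then
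$K_G(\bigwedge\Theta\to[X]\psi)$ would be provable, and \ax{GLUE} would put
$[X]K_G\psi$ into $\Gamma$. As this is not the case, the set extends to a
maximally consistent set $\Gamma'$. Label the answer by $\Gamma'$ and $h$, with
$h(x^+):=h(x)$.

By the choice of $\Theta$, old and new labels agree on the pairs required by
$\approx_B$. For the remaining condition, let $[A'\cup Z]\Kv_H(c')\in\Gamma$ with
$c'\in N$ and $A',Z,H$ as above. By \ax{NF} and \ax{MON} we get
$[X][A']\Kv_G(c')\in\Gamma$. Since $[X]\Kv_G(A')\in\Gamma$, we can use \ax{NF}
and \ax{TRANS} to remove the inspections in $A'$ one at a time. So $c'\in B$.

A challenge $x,(A,\Kv_G(c))$ is answered by the same construction with
$\psi:=\lnot\top$. Here $[X]K_G\psi\notin\Gamma$ by \ax{S5}, and $c\notin B$ by
the definition of $B$. \qed
\end{proof}

\section{Decidability}

We show that every satisfiable formula has a \emph{finite} certificate.
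Challenges make diagrams grow without bound, so finitely many diagrams must
absorb infinitely many larger ones. This is why we allowed preorders. A
\emph{cluster} is a maximal set of points that are all below each other. A
cluster with two labels, for example, absorbs alternating chains of every
length.

\subsection{Diagrams That Come from a Model}

Fix a model $\M$ in which $\varphi$ is true at some world. For a world $s$ and
$Y\in\Fin$, let $\tp(s,Y)$ be the type consisting of the pairs $(A,\psi)$ with
$s,A\cup Y\vDash\psi$.

For a finite labelled preorder $D$ and $k\ge1$ we define the \emph{blow-up}
$D^k$. Fix a linear order on each cluster of $D$. Replace each cluster by a chain
that runs through it $k$ times in this order, and write $(x,j)$ for the copy of
$x$ in round $j$. Points from different clusters are ordered as in $D$. Then
$D^k$ is a poset that maps to $D$. Moreover,
\begin{equation}\label{eq:blowup}
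\text{if a poset $E$ with at most $k$ points maps to $D$, then $E\to D^k$.}
\end{equation}
To see this, list $E$ along a linear extension, and send its $j$-th point to the
copy of its image in round $j$.

\begin{definition}
A finite poset $E$ labelled by types is \emph{realised} if there are a world $s$
and a monotone $h:E\to\Fin$ such that each $x$ has label $\tp(s,h(x))$. A finite
non-empty preorder $D$ labelled by types is \emph{approximable} if every $D^k$ is
realised.
\end{definition}

By (\ref{eq:blowup}), $D$ is approximable iff every finite poset that maps to $D$
is realised. In particular an approximable preorder is a diagram. By the choice
of $\M$, some initial diagram is approximable.

\begin{lemma}\label{lem:answers}
Every challenge on an approximable diagram has an approximable answer.
\end{lemma}

\begin{proof}
Call a labelled preorder a \emph{candidate} if it meets all requirements for an
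answer, except possibly that of being a diagram. There are finitely many
candidates. So it suffices to find, for each $k$, a candidate whose $k$-th
blow-up is realised. One candidate then works for infinitely many $k$.

For the join challenge, realise $D^k$ by $s$ and $h$. Let $Y$ be the union of all
values of $h$. Label the new point with $\tp(s,Y)$, and send all its copies to
$Y$.

For an inspection challenge $x,(A,\Box\psi)$, realise $D^k$ by $s$ and $h$. Let
$z$ be the last point of the chain that replaces the cluster of $x$. Labels in a
cluster contain the same $\Box$-pairs, so $(A,\Box\psi)\notin\tp(s,h(z))$. Hence
there are $Y\supseteq h(z)$ and $A'\subseteq N\cap\Op$ with
$(A\cup A',\psi)\notin\tp(s,Y)$. Label $x^+$ with $\tp(s,Y)$, and send all its
copies to $Y$.

For a knowledge challenge $x,(A,\chi)$, let $m$ be the number of maps from
$\dn x$ to types, and let $l:=km+1$. Realise $D^l$ by $s$ and $h$, and put
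$Y:=h(x,l)$. Since $\chi$ fails at $s,A\cup Y$, some world
$t\equiv_{G\cup A\cup Y}s$ witnesses the failure. Let $B$ be the set of those
$b\in J\cup N$ with $s\equiv_{\{b\}}t$. By the semantics,
$\tp(s,Z)\approx_B\tp(t,Z)$ for all $Z\subseteq Y$. If $y\le x$ and $j<l$, then
$h(y,j)\subseteq Y$. Each round $j<l$ gives a map $y\mapsto\tp(t,h(y,j))$ on
$\dn x$, and one map $\lambda'$ occurs in at least $k$ rounds. Extend it by
$\lambda'(x^+):=\tp(t,Y)$. This is a candidate. Its $k$-th blow-up is realised by
$t$, using those $k$ rounds and sending all copies of $x^+$ to $Y$. \qed
\end{proof}

\subsection{Combs}

Without join challenges we would only meet trees, to which Kruskal's theorem
applies directly. Joins destroy the tree shape. However, the join points of a
diagram are all comparable, and we show that this is enough.

From now on a label consists of a type and one bit, which says whether the point
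is \emph{marked}. Homomorphisms preserve this bit, while realisation ignores it.
A cluster is marked if it contains a marked point.

\begin{definition}[Combs]
A labelled preorder is \emph{spined} if any two marked points are comparable. A
\emph{comb} is a finite spined preorder in which every unmarked cluster $C$ is
minimal or has a greatest cluster $C^-$ strictly below it.
\end{definition}

We need two closure properties, both immediate from the definition. First, an
answer to a challenge on a comb is again a comb, if the old points keep their
marks and the new point is marked exactly in the case of a join. Second, a
blow-up of a comb is a comb, provided that the linear order on each marked
cluster begins with a marked point. We always choose it so.

A \emph{forest} is a finite labelled poset in which each $\dn x$ is a chain. A
\emph{tree} is a forest with a least point, its root. For a point $x$ of a
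labelled preorder, let $R(x)$ be the set of trees that map into the preorder with
the root going to $x$. Finitely many trees in $R(x)$ can be \emph{glued} at their
roots, which gives another tree in $R(x)$.

\begin{lemma}[Forests Suffice]\label{lem:duality}
Let $W$ be a comb and $Q$ a finite spined preorder. If every forest that maps to
$W$ maps to $Q$, then $W\to Q$.
\end{lemma}

\begin{proof}
Say that $y\in Q$ \emph{simulates} $x\in W$ if $R(x)\subseteq R(y)$. Then $x$ and
$y$ have the same label. Every $x$ is simulated by some $y$. Otherwise, choose a
tree in $R(x)\setminus R(y)$ for each $y\in Q$ and glue these trees. The result
maps to $W$ but not to $Q$. Next,
\begin{equation}\label{eq:forth}
\text{if $y$ simulates $x$ and $x\le x'$, then some $y'\ge y$ simulates $x'$.}
\end{equation}
Otherwise, choose a tree in $R(x')\setminus R(y')$ for each $y'\ge y$, glue these
trees, and add a new root with the label of $x$. The result is in
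$R(x)\setminus R(y)$.

For a cluster $C$ of $W$, let $S(C)$ be the set of points of $Q$ that simulate
some point of $C$. Say that a cluster of $Q$ \emph{fits} $C$ if it is maximal
among the clusters that meet $S(C)$. By (\ref{eq:forth}), a fitting cluster
contains a simulating point for every point of $C$. If $C$ is marked, then all
fitting clusters are marked, hence comparable, hence equal. In this case the
unique fitting cluster lies above all of $S(C)$.

We choose a fitting cluster $F(C)$ for each $C$, from the bottom up. If $C$ is
marked or minimal, take any. Otherwise take one above $F(C^-)$, which exists by
(\ref{eq:forth}). We check by induction on $C$ that $C'<C$ implies
$F(C')\le F(C)$. If $C$ is marked, then by (\ref{eq:forth}) some point of $S(C)$
lies above $F(C')$, and this point lies below $F(C)$. If $C$ is unmarked, then
$C'\le C^-$, so $F(C')\le F(C^-)\le F(C)$. Sending each $x\in C$ to a point of
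$F(C)$ that simulates it gives a homomorphism. \qed
\end{proof}

There are finitely many labels. So by Kruskal's theorem \cite{Kruskal}, trees are
well-quasi-ordered by root-preserving homomorphisms, and forests are
well-quasi-ordered by homomorphisms. We use three standard consequences.
\begin{itemize}
\item[(K1)] Every infinite sequence of forests has an infinite subsequence in
  which each forest maps to the next.
\item[(K2)] There is no infinite strictly descending chain of downward closed
  sets of trees.
\item[(K3)] Every downward closed set of trees is a finite union of upward
  directed sets.
\end{itemize}
Item (K3) follows from (K2). If two trees have no common upper bound in a
downward closed set, then removing everything above the first, or everything
above the second, gives two smaller downward closed sets that cover it.

\begin{lemma}[Limits]\label{lem:limit}
Let $W_1,W_2,\dots$ be non-empty combs and $\mathcal U$ a non-principal
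ultrafilter on the indices. There is a comb $Q$ such that a forest maps to $Q$
iff it maps to $W_n$ for $\mathcal U$-almost all $n$.
\end{lemma}

\begin{proof}
Let $P$ be the ultraproduct of the $W_n$. It is spined and
$\aleph_1$-saturated. By \L o\'s's theorem, a forest maps to $P$ iff it maps to
almost all $W_n$. We replace $P$ first by a finite spined preorder and then by a
comb, without changing which trees, and hence which forests, map to it.

\emph{Step 1.} Put $T(x):=\bigcup_{y\ge x}R(y)$ for $x\in P$, and
$T_*:=\bigcup_{y\in P}R(y)$. These sets are downward closed. Let
$\Delta\subseteq T(x)$ be directed. The conditions $y\ge x$ and $u\in R(y)$, for
$u\in\Delta$, are countably many first-order conditions on $y$, and they are
finitely satisfiable. By saturation, $\Delta\subseteq R(y)$ for one $y\ge x$. The
same argument applies to $T_*$. So by (K3), for each set $T$ of the form $T(x)$
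or $T_*$ we can fix a finite $F_T\subseteq P$ with
\[ T=\bigcup_{y\in F_T}R(y)\qquad\text{and}\qquad
   T(y)\subseteq T\text{ for all }y\in F_T . \]
Let $Q_0$ be the least subset of $P$ that includes $F_{T_*}$, and includes
$F_{T(y)}$ whenever it contains $y$. Passing from $T$ to $T(y)$ with $y\in F_T$
is finitely branching, and either keeps $T$ or makes it strictly smaller. By (K2)
and K\H onig's lemma, $Q_0$ is finite.

Order $Q_0$ by $x\preceq y$ iff $T(y)\subseteq T(x)$. This preorder includes the
one inherited from $P$, so it is spined. We claim that $R(x)$, for $x\in Q_0$, is
the same in $(Q_0,\preceq)$ as in $P$. In $P$, a tree belongs to $R(x)$ iff its
root has the label of $x$ and all its immediate subtrees belong to $T(x)$.
Moreover, $T(x)$ is the union of the sets $R(y)$ with $y\in Q_0$ and
$x\preceq y$. One inclusion uses $F_{T(x)}$, and the other uses
$R(y)\subseteq T(y)$. The claim follows by induction on trees. Since
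$F_{T_*}\subseteq Q_0$, the same trees map to $Q_0$ and to $P$.

\emph{Step 2.} A \emph{branch} is a strictly increasing sequence
$\sigma=(C_0,\dots,C_k)$ of clusters of $Q_0$ in which $C_1,\dots,C_k$ are
unmarked. Let $Q$ consist of the pairs $(\sigma,q)$ with $q$ in the last cluster
of $\sigma$, labelled like $q$. Put $(\sigma,q)\le(\sigma',q')$ if $\sigma$ is an
initial segment of $\sigma'$, or if the first cluster of $\sigma'$ is marked and
lies $\preceq$-above $q$. This is a preorder, and its clusters correspond to the
branches.

The projection $(\sigma,q)\mapsto q$ is a surjective homomorphism. Every step
$q\preceq q'$ lifts to a step from $(\sigma,q)$. We keep $\sigma$ if $q'$ is in
the cluster of $q$. Otherwise we start a new branch if the cluster of $q'$ is
marked, and we extend $\sigma$ if it is not. So the same trees map to $Q$ and to
$Q_0$.

The marked clusters of $Q$ are the branches $(C)$ with $C$ marked, and they are
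comparable. A branch $(C)$ with $C$ unmarked is minimal. A longer branch has a
greatest cluster strictly below it, obtained by deleting its last entry. Thus $Q$
is a comb. \qed
\end{proof}

\subsection{Finite Certificates}

\begin{lemma}\label{lem:finite}
There are finitely many approximable combs such that every approximable comb maps
to one of them.
\end{lemma}

\begin{proof}
Suppose not, and list the approximable combs up to isomorphism as
$E_1,E_2,\dots$. For each $n$ there is an approximable comb $W_n$ that maps to
none of $E_1,\dots,E_n$. By Lemma~\ref{lem:duality} and taking disjoint unions,
there is a forest $U_n$ that maps to $W_n$ and to none of $E_1,\dots,E_n$. By
(K1) there is an infinite set $L$ of indices such that $U_n\to U_{n'}$ for all
$n<n'$ in $L$. Apply Lemma~\ref{lem:limit} to the combs $W_n$ with $n\in L$, and
call the result $Q$. Then $U_n\to Q$ for every $n\in L$.

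We show that $Q$ is approximable. Fix $k$. Let $U$ be the forest of non-empty
strictly increasing sequences in the poset $Q^k$, ordered by extension and
labelled like their last entries. Then $U\to Q^k\to Q$, so $U$ maps to some
$W_n$. Every forest that maps to $Q^k$ also maps to $U$: send a point $x$ to the
increasing sequence of images of the points in $\dn x$. Since $Q^k$ is a comb,
Lemma~\ref{lem:duality} gives $Q^k\to W_n$. As $W_n$ is approximable, $Q^k$ is
realised.

So $Q$ is isomorphic to some $E_j$. But then $U_n\to E_j$ for $n\in L$ with
$n\ge j$, a contradiction. \qed
\end{proof}

\begin{theorem}[Decidability]\label{thm:decidable}
A formula is satisfiable iff it has a finite certificate. Satisfiability and
validity in \APIL\ are decidable.
\end{theorem}

\begin{proof}
One direction is Lemma~\ref{lem:existence}. For the other, let $\varphi$ be
satisfiable and let $\F$ be the finite family from Lemma~\ref{lem:finite}. By
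Lemma~\ref{lem:answers}, each challenge on a member of $\F$ has an approximable
answer. This answer can be marked so that it is a comb, and so it maps to a
member of $\F$. The same holds for an approximable initial diagram. Forgetting
the marks, $\F$ is a certificate.

Whether a given finite family is a certificate for $\varphi$ can be checked
effectively. We search in parallel for a finite certificate and for a proof of
$\lnot\varphi$ in $\SAPIL$. By Theorem~\ref{thm:complete}, exactly one search
succeeds. \qed
\end{proof}

\section{Lower Bounds}

In this section there is one agent $i$, and we omit the subscript $\{i\}$.
Propositional letters never change their truth value. We first define formulas
that behave like letters but can change freely with the set of anonymous
constants inspected.

Let $N$ be a finite set of constants, with $\An$ and $\Fin$ as before. Given a
finite set of \emph{symbols} $a$, take letters $m$, $r$ and $p_a$, and put
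\[ \theta_a:=[N]\hK\big(p_a\land\Box(\hK m\lor K\lnot r)\big). \]
In every model, the truth of $\theta_a$ at $s,X$ is independent of $X\cap N$.

\begin{lemma}[Changing Letters]\label{lem:gadget}
Take a tree model in which every edge label contains $i$ and no edge label
includes $N$. Suppose that $m$ is true everywhere, and that $r$ and all $p_a$ are
false everywhere. Let $\ell(s,Y)$ be any set of symbols, for each world $s$ and
$Y\in\Fin$. We can attach new worlds, satisfying no letters other than $r$ and
the $p_a$, so that for all old worlds $s$, all $A\subseteq N$ and all
$Y\in\Fin$,
\[ s,A\cup Y\vDash\theta_a\iff a\in\ell(s,Y). \]
\end{lemma}

\begin{proof}
For each $s$ and $Y$, attach a world $g_{s,Y}$ to $s$ by an edge labelled
$\{i\}\cup N\cup Y$. Make $p_a$ true there iff $a\in\ell(s,Y)$. For each
$e\in Y$, attach to $g_{s,Y}$ a leaf satisfying only $r$, by an edge labelled
$\{i\}\cup(\C\setminus\{e\})$.

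After inspecting $N\cup Z$, the only worlds accessible from $s$ that can satisfy
$p_a$ are the $g_{s,Y}$ with $Y\supseteq Z$. It suffices to show that
$\Box(\hK m\lor K\lnot r)$ holds at $g_{s,Y},N\cup Z$ iff $Y=Z$. If $Y=Z$, then
all leaves of $g_{s,Y}$ are already cut off. Any further inspection either keeps
$s$ accessible or isolates $g_{s,Y}$, so the formula holds. If
$e\in Y\setminus Z$, inspect a constant in $\An\setminus Y$. This cuts off $s$
and keeps the leaf for $e$, so the formula fails. \qed
\end{proof}

\begin{example}
Take $N=\varnothing$ and a single old world, and let $a\in\ell(s,Y)$ iff $|Y|$ is
even. This shows that $\Box(\Diamond\theta_a\land\Diamond\lnot\theta_a)$ is
satisfiable. It has no finite model, because in a finite model there is a finite
$X\subseteq\Op$ after which open inspections change nothing.
\end{example}

A \emph{lossy channel system} has finitely many states and one first-in-first-out
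channel, initially empty. Its transitions write a symbol or read a symbol, and
symbols may vanish from the channel at any time. Whether a given state is
reachable is not primitive recursive \cite{Sch}. The problem is complete for the
class $\mathbf F_{\omega^\omega}$, which lies beyond all multiply recursive
bounds \cite{CS,Schmitz}.

\begin{theorem}\label{thm:hard}
Satisfiability in \APIL\ is $\mathbf F_{\omega^\omega}$-hard, and so not primitive
recursive, already for formulas in which one agent and two constants occur.
\end{theorem}

\begin{proof}
We first normalise the system. Losses can be postponed until a read needs them.
So we may assume that reading $a$ deletes everything up to and including the
first $a$, and that there are no other losses. Let \emph{seeking} $a$ be the step
that requires an $a$ in the channel and deletes everything before the first one.
With a new symbol $\#$, replace writing $a$ by writing $a$ and then $\#$, and
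replace reading $a$ by seeking $a$ and then $\#$. Finally, double the states so
that each state $q$ has a colour $x_q\in\{c,d\}$ and every transition changes the
colour. We obtain a system with writes and seeks, an initial state $q_0$ and some
final states. We construct in polynomial time a formula that is satisfiable iff
no final state is reachable.

Let $N:=\{c,d\}$. We use a letter for each state $q$ and each transition
$\delta$. The symbols are the channel symbols and two markers $\mathsf{end}$ and
$\mathsf{old}$. For a transition $\delta$ with source $q$, and with $b$ ranging
over channel symbols, put
\begin{align*}
\ok&:=\lnot\Kv(c)\land\lnot\Kv(d), \qquad\qquad \boxplus\psi:=\Box(\ok\to\psi),\\
\mathit{copy}_\delta&:=\textstyle\bigwedge_b\big(\theta_b\to[x_q]K(\delta\to\theta_b)\big).
\end{align*}
Let $\xi$ be the conjunction of the following formulas.
\begin{enumerate}
\item $\lnot q$ for each final state $q$, and $\delta\to q'$ for each transition
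  $\delta$ with target $q'$.
\item For each transition $\delta$ from $q$ that writes $a$:
  \[ q\to\mathit{copy}_\delta\land
       \big(\theta_{\mathsf{end}}\to[x_q]\hK(\delta\land\theta_{\mathsf{old}})\big), \]
  \[ \delta\land\theta_{\mathsf{old}}\to
       \Diamond(\ok\land\theta_a\land\theta_{\mathsf{end}}). \]
\item For each transition $\delta$ from $q$ that seeks $a$:
  \[ q\land\theta_a\to\boxplus\Big(\mathit{copy}_\delta\land
     \big(\theta_{\mathsf{end}}\to[x_q]\hK(\delta\land\theta_{\mathsf{end}})\big)\Big). \]
\end{enumerate}
Our formula is $q_0\land\theta_{\mathsf{end}}\land\ok\land K{\boxplus}\xi$.

Suppose that it holds at $s_0$. Say that a configuration $(q,a_1\dots a_n)$ is
\emph{represented} if there are a world $s\sim_i s_0$ satisfying $q$, and sets
$Y_1\subseteq\dots\subseteq Y_n\subseteq Y$ in $\Fin$, such that
$s,Y_j\vDash\theta_{a_j}$ for all $j$ and
$s,Y\vDash\ok\land\theta_{\mathsf{end}}$. In this situation $\ok$, and hence
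$\xi$, holds at $t,Z$ for all $t\equiv_{\{i\}\cup Y}s$ and $Z\subseteq Y$. The
initial configuration is represented. We show that each step preserves this
property.

Let $\delta$ lead from $q$ to $q'$ and write $a$. By item 2 at $s,Y$, there is a
world $t\equiv_{\{i,x_q\}\cup Y}s$ with
$t,Y\vDash\delta\land\theta_{\mathsf{old}}$. By $\mathit{copy}_\delta$ at $s,Y_j$
we have $t,Y_j\vDash\theta_{a_j}$. By $\xi$ at $t,Y$, the world $t$ satisfies
$q'$, and $t,Y'\vDash\ok\land\theta_a\land\theta_{\mathsf{end}}$ for some
$Y'\supseteq Y$. Because of $\ok$, the set $Y'$ contains neither $c$ nor $d$. So
$t$ represents $(q',a_1\dots a_na)$, with $Y'$ as both of its last two sets.

Let $\delta$ seek $a$, and let $a_j$ be the first $a$. By item 3 at $s,Y_j$, the
formula under $\boxplus$ holds for $s$ at $Y_j,\dots,Y_n$ and $Y$. As before we
get a world $t$, which represents $(q',a_j\dots a_n)$. Thus all reachable
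configurations are represented. By item 1, none of them has a final state.

Conversely, suppose that no final state is reachable. Take as worlds the finite
computations $\sigma$ from the initial configuration. At $\sigma$, make true its
last state and, if there is one, its last transition. Join $\sigma$, with last
state $q$, to each extension $\sigma\delta$ by an edge labelled
$\{i,x_q\}\cup\An$. Attach one dummy world to the empty computation by an edge
labelled $\{i\}\cup\An$. Make $m$ true at all these worlds. If $\sigma$ contains
$n$ writes, let $\ell(\sigma,Y)$ contain
\begin{itemize}
\item the $|Y|$-th symbol written, if it exists and is still in the channel,
\item $\mathsf{end}$ if $|Y|=n$, and $\mathsf{old}$ if $|Y|=n-1$.
\end{itemize}
Let $\ell$ be empty at the dummy world, and apply Lemma~\ref{lem:gadget}.

Thanks to the dummy world, $\sigma,A\cup Y\vDash\ok$ iff $A=\varnothing$. Let
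$\delta$ have as its source the last state $q$ of $\sigma$. Since colours
alternate, the only $\delta$-world accessible from $\sigma$ after inspecting
$\{x_q\}\cup Y$ is $\sigma\delta$, if this computation exists. A write keeps all
symbols at their levels $|Y|$ and adds its own symbol at level $n+1$. A seek for
$a$ is possible if $a$ occurs at some level, and it keeps all symbols from that
level upwards. So items 1--3 hold at every $\sigma,Y$. They hold trivially at the
other worlds, where no state or transition is true. Hence the formula holds at
the empty computation. \qed
\end{proof}

Our decidability proof uses homomorphisms, which can stretch and collapse chains
of inspections. It therefore depends on the fact that $\Box$ cannot count steps.
This dependence is essential. Define a one-step modality by
\[ s,X\vDash{\bigcirc}\varphi\iff s,X\cup\{e\}\vDash\varphi\text{ for all }e\in\Op . \]

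\begin{theorem}\label{thm:undecidable}
Satisfiability in \APIL\ extended with $\bigcirc$ is undecidable, already for
formulas in which one agent and no constants occur.
\end{theorem}

\begin{proof}
We reduce the undecidable problem of whether a finite set of Wang tiles can tile
$\mathbb N\times\mathbb N$ \cite{Berger}. Let $N:=\varnothing$. The symbols are
the triples $a=(u,v,w)$ with $u,v\in\mathbb Z_3$ and $w$ a tile. Let
$\mathit{right}_a$ be the disjunction of the formulas $\theta_{(u+1,v,w')}$ where
$w'$ fits to the right of $w$. Let $\mathit{up}_a$ be the disjunction of the
formulas $\theta_{(u,v+1,w')}$ where $w'$ fits above $w$. Let $\mathit{one}$ say
that exactly one $\theta_a$ holds. Consider
\[ \Box\Big(\mathit{one}\land\bigwedge_a\big(\theta_a\to
   {\bigcirc}(\theta_a\lor\mathit{right}_a\lor\mathit{up}_a)\land
   \lnot{\bigcirc}\lnot\mathit{right}_a\land
   \lnot{\bigcirc}\lnot\mathit{up}_a\big)\Big). \]

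Given a tiling, split $\Op$ into infinite sets $\Op_1$ and $\Op_2$. Apply
Lemma~\ref{lem:gadget} to a single world. Label $Y$ with the position
$(|Y\cap\Op_1|,|Y\cap\Op_2|)$ modulo 3 and the tile at that position. The formula
then holds.

Conversely, let the formula hold at $s$. Each $Y\in\Fin$ carries a unique symbol
at $s$. Starting from $\varnothing$, choose constants $e_1,e_2,\dots$ that make
successive steps to the right. Starting again from $\varnothing$, choose
$f_1,f_2,\dots$ that make successive steps up. Put
$X_{j,k}:=\{e_1,\dots,e_j,f_1,\dots,f_k\}$. We claim that the coordinates of
$X_{j,k}$ exceed those of $\varnothing$ by $(j,k)$ modulo 3. This holds if $j=0$
or $k=0$. The set $X_{j+1,k+1}$ is one step from each of $X_{j+1,k}$ and
$X_{j,k+1}$. By induction, its offset from $X_{j,k}$ lies in both
$\{(1,0),(2,0),(1,1)\}$ and $\{(0,1),(0,2),(1,1)\}$, so it is $(1,1)$. This
proves the claim. Thus every increase of $j$ is a step to the right and every
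increase of $k$ is a step up, and the tiles at the sets $X_{j,k}$ form a tiling.
\qed
\end{proof}

\section{Future Work}

Our decision procedure comes with no explicit time bound, because
Lemma~\ref{lem:finite} is not constructive. We do not know whether the lower
bound of Theorem~\ref{thm:hard} is tight. Combs contain trees, whereas the
reduction uses only chains, so the true complexity may be higher.

We have worked with arbitrary models. Since the finite model property fails,
satisfiability over finite tables is a different problem, and we leave it open.
We also leave open what happens with common knowledge. A formula that denies
common knowledge asks for a witness at an unbounded distance, which our
certificates do not provide.

Finally, $K_i\Diamond\varphi$ says only that agent $i$ knows that some inspection
would achieve $\varphi$. To say that $i$ knows \emph{what} to inspect, one needs
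an operator meaning that $K_i[X]\varphi$ holds for some finite $X$. Its logic
would connect knowing values with knowing how.

\end{document}
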